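# The matrix integration formula as an upper bound, to all orders in the inverse load, for linear vector channels with quaternary and higher PSK inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix integration formula predicts the mutual information of a linear vector channel from its eigenvalue spectrum, treating the eigenvectors as Haar distributed. We ask how much can be gained by designing the eigenvectors. For uniform $S$-ary phase-shift keying (PSK) with $S\ge4$, we prove that no channel matrix, of any size and at any noise level, exceeds the formula by more than $C\exp(-\beta^{a})$ nats per symbol. Here $\beta$ is the load, and $C,a>0$ depend only on $S$. No randomness, weak correlation or norm bound is assumed. If the load is large and exceeds a fixed power of the logarithm of the number of inputs, the error term can be dropped, except on the nearly error-free branch of the formula. Real channels with binary inputs are included.

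## 1. Introduction

Statistical mechanics has given digital communication closed formulae for systems that are too large to evaluate directly. A central example is the linear vector channel, which describes both code-division multiple access (CDMA) and multi-input multi-output (MIMO) transmission. With Gaussian inputs, its mutual information depends only on the eigenvalues of the cross-correlation matrix. With discrete inputs, the eigenvectors matter too. Takeda, Hatabu and Kabashima [1], extending [2], removed this dependence by replacing the diagonal matrix of transmitted phases with a Haar unitary matrix. Their formula involves a single function $G(x)$ of the spectrum.

Rigorous work has concentrated on random ensembles. For independent entries, the formula was proved first as an upper bound [3] and later as a limit [4]. It is also known for certain products of random matrices [5] and for rotationally invariant matrices with a narrow spectrum [6].

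Less is known when the eigenvectors have structure. Hatabu, Takeda and Kabashima [7] found that the formula is not exact for the Kronecker model. They showed that, for quaternary inputs, it overestimates the mutual information at fourth order in a weak transmit correlation. Theirs is the closest earlier result to ours. Kitagawa and Tanaka [8] optimized CDMA signatures by the replica method, but only among rotationally invariant ensembles. Optimization over deterministic signatures or precoders was studied in [9, 10]. These results leave open whether a well-chosen, strongly correlated matrix can do better than the formula predicts. The bound given by Gaussian inputs does not decide this, since it departs from the formula at fourth order in the inverse load.

We show that, for PSK with at least four phases, the possible gain is smaller than every power of the inverse load. This holds uniformly over all matrices and noise levels, including those near the first-order transition known as the waterfall. A perturbation series cannot be trusted there, so we use it only to construct a trial function in a variational inequality.

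Two ingredients have earlier origins. Comparison with a Gaussian input of matched posterior variance comes from the adaptive Thouless–Anderson–Palmer method and its cumulant corrections [11]. Estimating sums over graphs through their edge connectivity is familiar from perturbative field theory and from [12]. The estimate needed here is a relative one: every interaction term must be dominated by two quantities that occur with a negative sign.

Section 2 defines the model and states the theorem, and Section 3 proves it. Section 4 gives applications and shows that the theorem fails for complex channels with $S=2,3$. Section 5 is a summary. The graph estimate is proved in the appendix.

## 2. Model definition

Let $H$ be any complex $L\times K$ matrix, with load $\beta=K/L$. The channel is
$$r=Hb+\sqrt{N_0}\,\eta .$$
The components of $b$ are independent and uniform on the $S$th roots of unity, and $\eta$ is a standard circular Gaussian vector. Write $I(H)$ for the mutual information between $b$ and $r$, in nats. Let $\rho$ be the empirical distribution of the $K$ eigenvalues of $H^\dagger H/N_0$. Our small parameter is
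$$\kappa=\int\frac{\lambda}{1+\lambda}\,d\rho(\lambda)<\min(1,1/\beta).\tag{1}$$

For the scalar channel $\sqrt s\,b_1+\eta_1$, let $I_1(s)$ be the mutual information and $\chi(s)=I_1'(s)$ the minimum mean square error. Define
$$\gamma(s)=\frac1{\chi(s)}-s,\qquad J(s)=I_1(s)+\int\ln\frac{\gamma(s)+\lambda}{\gamma(s)+s}\,d\rho(\lambda).$$
We have $\gamma(0)=1$ and $\gamma'\ge0$ (Section 3.1).

For a matched receiver, the replica symmetric free energy of [1] corresponds to the mutual information $I_1(s)-s\chi-G(-\chi/N_0)$ per symbol. In the notation of that paper, $m=q=1-\chi$ and $\hat m=\hat q=2s$. Inserting the variational expression for $G$, with $\Lambda=-\gamma N_0$, turns the saddle-point condition into
$$\int\frac{d\rho(\lambda)}{\gamma(s)+\lambda}=\chi(s),\tag{2}$$
and the value at a saddle point into $J(s)$.

The derivative $J'(s)$ is $\gamma'(s)$ times the left side of (2) minus the right side. This difference is nonpositive at $s=0$ and nonnegative beyond the largest eigenvalue. Hence
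$$I_G=\min_{s\ge0}J(s)\tag{3}$$
is attained at a solution $s_*$ of (2). Thus $I_G$ is the matrix integration formula, evaluated at its dominant saddle point for the spectrum of the given matrix.

**Theorem.** *For every $S\ge4$ there are constants $C,a>0$ such that the following statements hold for all $K$, $L$, $H\neq0$ and $N_0>0$.*

*(a) $I(H)/K\le I_G+C\exp(-\kappa^{-a})$. In particular, the error term is at most $C\exp(-\beta^a)$.*

*(b) If $\kappa\le a$, $K\le\exp(\kappa^{-a})$ and $\chi(s_*)\ge e^{-a/\kappa}$, then $I(H)/K\le I_G$.*

By (1), the first two conditions in (b) hold when $\beta\ge\max\{1/a,(\ln K)^{1/a}\}$. The third excludes only saddle points whose mean square error is exponentially small.

For real $H$ and $S=4$, a phase rotation by $\pi/4$ splits the channel into two independent real channels with binary inputs. The theorem therefore covers those channels, with both sides divided by two.

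## 3. Analytical scheme

Throughout this section $S\ge4$. The letter $C$ denotes constants that depend only on $S$.

### 3.1. Comparison with a Gaussian input

Fix $\gamma=1+\tau$ with $0\le\tau\le1$, and put $x=\sqrt\gamma\,b$. For a Hermitian matrix $R\ge0$, let $\mathcal I(R)$ be the mutual information between $x$ and $R^{1/2}x+\eta$.

We use two standard identities [13]. First, $d\mathcal I=\operatorname{tr}(\mathcal E\,dR)$, where $\mathcal E$ is the mean posterior covariance. Second, in real coordinates with unit noise variance, the second derivative in a direction $\Delta$ is $-\frac12\mathbb E\operatorname{tr}(\Phi\Delta\Phi\Delta)$, where $\Phi$ is the real posterior covariance. In the scalar case this gives $\chi'\le-\chi^2$, that is, $\gamma'(s)\ge0$.

By Gaussian integration by parts, differentiating the average of a bounded function of $p$ replicas produces $O(p^2)$ such averages with at most $p+2$ replicas. Therefore
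$$|\text{any $k$th partial derivative of }\mathcal I|\le(Ck)^{2k}\qquad(k\ge1).\tag{4}$$
All these derivatives extend continuously to the boundary of the cone $R\ge0$.

For a Hermitian matrix $0\le Q<1$, set
$$y=Q^{1/2}x+(1-Q)^{1/2}\eta .$$
Let $D(Q)$ be the relative entropy of $y$ with respect to the standard circular Gaussian law. Expressing both $D$ and $\mathcal I$ through the entropy of $y$ gives
$$\Psi(Q):=\tau\operatorname{tr}Q-D(Q)=\mathcal I\big(Q(1-Q)^{-1}\big)+\ln\det(1-Q).\tag{5}$$
Write $\psi(q)$ for this function when $K=1$, and put $\theta=\psi'$ and $\psi_*=\max\psi$.

In terms of $u=\gamma q/(1-q)$ we have $\psi=I_1(u)-\ln(1+u/\gamma)$. Its derivative has the sign of $\gamma-\gamma(u)$, so it is maximal at $u=s$ when $\gamma=\gamma(s)$. For this $\gamma$, and for $Q=H^\dagger H(\gamma N_0+H^\dagger H)^{-1}$, it follows that
$$I(H)-KJ(s)=\Psi(Q)-K\psi_*.\tag{6}$$
The best diagonal matrix has $\Psi=K\psi_*$. We must bound the gain from off-diagonal entries.

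### 3.2. A polynomial lower bound on the relative entropy

For a directed multigraph $\mathcal G$, possibly with loops, define
$$t_{\mathcal G}(Q)=\sum_{j}\ \prod_{u\to v}Q_{j_uj_v},$$
where $j$ runs over injective labellings of the vertices by $1,\dots,K$. Degrees and cuts ignore directions, and a loop contributes two to the degree. We call $\mathcal G$ *allowed* if it is connected and has no edge cut of size one or three.

**Lemma 1.** *For each $n$ there is a polynomial $D_n$ of degree at most $2n$ that satisfies $D\ge D_n$ on $0\le Q<1$ and agrees with the Taylor series of $D$ at zero through degree $n$. It has the form $\sum a_{\mathcal G}t_{\mathcal G}$, summed over allowed graphs, with coefficients that are polynomials in $\tau$ independent of $K$. If $\mathcal G$ has $k$ edges and $\nu$ vertices of degree two, then, uniformly in $n$,*
$$|a_{\mathcal G}|\le(Ck)^{Ck}\tau^{\nu}.\tag{7}$$

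*Proof.* Expand
$$\varphi(z)=\mathbb E\,e^{\bar zx_1+z\bar x_1-|z|^2}=\sum_{l,m} c_{lm}z^l\bar z^m .$$
The coefficients are bounded polynomials in $\tau$, and they vanish unless $l\equiv m\pmod S$. The only ones with $l+m\le3$ are $c_{00}=1$ and $c_{11}=\tau$.

Let $\ell$ be the density of $y$ for the matrix $tQ$, relative to the standard Gaussian law. Denote expectation under that law by $\mathbb E_0$. Mehler's formula gives $\ell=\sum_pt^{p/2}\ell_p$, where $\ell_p$ is the Wick-ordered part of degree $p$ of $\prod_j\varphi(\xi_j)$, with $\xi=Q^{1/2}y$. Expand $\ln\ell$ formally as $\sum_{p\ge1} t^{p/2}T_p$, and let $T$ be the sum of the terms with $p\le n$.

With $\partial=\partial/\partial\bar y$, de Bruijn's identity and completion of a square give
$$t\frac{d}{dt}D(tQ)=\mathbb E_0\big[\ell\,|\partial\ln\ell|^2\big]\ge f_n(t):=2\operatorname{Re}\mathbb E_0\big[(\partial\ell)^\dagger\partial T\big]-\mathbb E_0\big[\ell\,|\partial T|^2\big].\tag{8}$$
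Since $T$ has degree at most $n$ in $y$, only the $\ell_p$ with $p\le2n$ contribute to $f_n$. Define $D_n=\int_0^1f_n(t)\,dt/t$. Then $D\ge D_n$.

The gap in (8) is $\mathbb E_0[\ell\,|\partial(\ln\ell-T)|^2]$. For fixed $Q$ it is $O(t^{n+1})$ as $t\to0$. Indeed, $y$ is a finite Gaussian mixture with a common covariance, so $\partial\ln\ell$ is smooth in $\sqrt t$, with derivatives of polynomial growth in $y$. This proves the agreement with the Taylor series.

For real functions, $(\partial f)^\dagger\partial g=\sum Q_{jk}\,\partial_{\xi_j}f\,\partial_{\bar\xi_k}g$. Thus this operation, Wick ordering and Gaussian expectation each act by replacing pairs $\xi_j\bar\xi_k$ with $Q_{jk}$. It follows that $D_n$ is a polynomial in $Q$ of degree at most $2n$.

In each of its terms, the out-degree and in-degree at $j$ are the sums of $l$ and $m$ over the factors $c_{lm}$ belonging to $j$. A vertex of degree two therefore carries a factor $\tau$. Also, the net flow through any cut is divisible by $S$. As $S\ge4$, cuts of size one or three are impossible.

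The polynomial $D_n$ is invariant under permutations of the indices. It is additive over direct sums, because $\ln\ell$ and $T$ are. Hence only connected graphs occur, and their coefficients do not depend on $K$.

To prove (7) we may thus take $K=k$, and only orders $p\le2k$ are involved. The sum of the absolute coefficients of $\ell_p$, as a polynomial in $\xi,\bar\xi,Q$, is at most $(Ck)^{2p}$. The same holds for $T_p$, with a larger $C$, since it is a sum over the compositions of $p$. The orders in a product add up to $2k$. Differentiation costs a factor $(2k)^2$, and Gaussian expectation costs at most $k!$. These estimates remain valid after the factors $c_{11}=\tau$ have been extracted. ∎

Since $n$ is arbitrary, the Taylor coefficients of $\Psi$ also obey (7). At $\tau=0$ we have $\ell_1=\ell_2=\ell_3=0$ and $c_{22}=-1/4$, while $c_{40}=c_{04}=\mathbf 1_{S=4}/24$. The series of $D$ then starts with
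$$\tfrac12\mathbb E_0\ell_4^2=\sum_{j,k}\Big(\tfrac18|Q_{jk}|^4+\tfrac1{24}\mathbf 1_{S=4}\operatorname{Re}Q_{jk}^4\Big).\tag{9}$$
Each summand is at least $|Q_{jk}|^4/12$.

### 3.3. Vertices with two off-diagonal edges

Write $q_j=Q_{jj}$, and separate the first index:
$$1-Q=\begin{pmatrix}v&-d^\dagger\\-d&V\end{pmatrix},\qquad v=1-q_1,\qquad c=V^{-1}d .$$
Up to second order in $d$, the matrix $R=(1-Q)^{-1}-1$ has off-diagonal column $c/v$. Its diagonal blocks change by $c^\dagger Vc/v^2$ and $cc^\dagger/v$.

At $d=0$ the two blocks are independent. Let $e$ and $\mathcal E'$ be their mean posterior covariances. Their mean pseudo-covariances vanish, by symmetry under rotation through $2\pi/S$. The identities of Section 3.1 show that the quadratic part of (5) in $d$ is
$$\frac{e\,c^\dagger Vc}{v^2}+\frac{c^\dagger\mathcal E'c}{v}-\frac{e\,c^\dagger\mathcal E'c}{v^2}-\frac{c^\dagger Vc}{v}
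=\theta(q_1)\;c^\dagger(V-\mathcal E')c,\tag{10}$$
because $\theta(q_1)=(e-v)/v^2$. The second factor does not depend on $q_1$.

Now group the Taylor series of $\Psi$ by its off-diagonal monomials. It consists of $\sum_j\psi(q_j)$ and a sum over labelled, loopless allowed graphs. Each such graph has a coefficient $w$, which is a formal series in the $q_j$ at its vertices. Applying (10) at each vertex of degree two gives
$$w=\tilde w\prod_{\deg j=2}\theta(q_j),\tag{11}$$
where $\tilde w$ involves only the other vertices.

By (9), the coefficient of $q^3$ in $\theta$ has modulus at least $1/4$ for small $\tau$. We can therefore recover $\tilde w$ by extracting the coefficient of $q_j^3$ from $w$ at each vertex of degree two. By (7), if the graph has $E$ edges, the coefficients of degree $p$ in $\tilde w$ are at most
$$(Ck)^{Ck},\qquad k=E+p.\tag{12}$$

### 3.4. Summation of the graphs

Suppose that $q_j\le\varepsilon\le1$ for all $j$. Let $B$ be the off-diagonal part of $Q$, and put
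$$F=\sum_{j\ne k}|Q_{jk}|^4 .$$
Since $0\le Q^2\le Q\le1$, we have $\|B\|\le1$, every row and column of $B$ has Euclidean norm at most $\sqrt\varepsilon$, and $|B_{jk}|\le\varepsilon$. A *quadruple edge* means two vertices joined by four edges, with any directions.

**Lemma 2.** *Consider a loopless allowed graph with $E\ge2$ edges, other than a quadruple edge. Give each vertex $v$ a weight $w_v\in\mathbb C^K$ with $\|w_v\|_\infty\le1$. At vertices of degree two, assume that $\|w_v\|_\infty\le\varepsilon$ and $\|w_v\|_2\le\sigma$. Then the sum over all labellings satisfies*
$$\Big|\sum_j\prod_vw_v(j_v)\prod_{u\to v}B_{j_uj_v}\Big|\le\varepsilon^{(E-2)/4}\sigma^2+\mathbf 1_{E\ge5}\,\varepsilon^{(E-4)/4}F.\tag{13}$$

The proof is in the appendix. For a quadruple edge, the sum is at most $F$ times the product of the two supremum norms.

By Möbius inversion, a sum over injective labellings is a combination of unrestricted sums over quotient graphs, with total absolute coefficient at most $E!$. Quotients containing a loop vanish, since $B_{jj}=0$. The other quotients are allowed, and their merged vertices have degree at least four. Lemma 2 thus applies to each of them that is not a quadruple edge.

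**Proposition 1.** *There is $a_1>0$ such that, for all sufficiently small $\varepsilon$, if $\tau\le\varepsilon^2$ and $\max_jq_j\le\varepsilon$, then*
$$\Psi(Q)\le K\psi_*-F/13+K\exp(-\varepsilon^{-a_1}).\tag{14}$$

*Proof.* Put $n=\lceil\varepsilon^{-a_1}\rceil$. Choose $a_1$ so small that, for small $\varepsilon$ and for each of the finitely many constants $C$ used below,
$$(Ck)^C\varepsilon^{1/8}\le1/4\qquad(k\le3n^2).\tag{15}$$
The number of connected graphs with $k$ edges is at most $(Ck)^{Ck}$. We absorb this count and the Möbius factors into the coefficient bounds.

*Truncation.* Replace $\psi$ by its Taylor polynomial $\psi_n$ of degree $n+1$, and $\theta$ by $\theta_n=\psi_n'$. Retain the loopless graphs with at most $n$ edges, and truncate each $\tilde w$ in (11) at degree $n$. Call the resulting polynomial $P$. It is a part of the Taylor series of $\Psi$ that contains every term of degree at most $n$ and no term of degree above $3n^2$. So $\tau\operatorname{tr}Q-D_n-P$ consists of graphs with $n<k\le3n^2$ edges, whose coefficients obey (7).

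Consider one of these graphs, with $E$ edges that are not loops. If $E=0$, then $|t_{\mathcal G}|\le K\varepsilon^k$. Otherwise, regard the loops as vertex weights. Each vertex of off-diagonal degree two has a loop or a factor $\tau$, which provides the weight required by Lemma 2. This uses at most $\min(E,k-E)$ loops, and each remaining loop gives a factor $\varepsilon$.

Here we may take $\sigma^2\le K$, and also $F\le K$. Since
$$E/4+(k-E)-\min(E,k-E)\ge k/8,$$
the graphs with $k$ edges contribute at most $K(Ck)^{Ck}\varepsilon^{k/8-1}$. Lemma 1 and (15) give
$$\Psi\le P+CK\varepsilon^{-1}4^{-n}.\tag{16}$$

*Off-diagonal terms.* We have $\psi_n'(0)=\tau$ and $\psi_n''(0)=-\tau^2$. By (7) and (15), on $[0,2\varepsilon]$,
$$|\psi_n''|\le C\varepsilon,\qquad|\theta_n|\le C\varepsilon^2\le\varepsilon.\tag{17}$$
Put $\sigma^2=\sum_j\theta_n(q_j)^2$. A monomial of degree $p$ in $\tilde w$ is $\varepsilon^p$ times a product of vertex weights bounded by one. By (12), (13) and (15), the terms other than quadruple edges have total modulus at most
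$$\sigma^2\sum_{k=2}^{2n}(Ck)^{Ck}\varepsilon^{(k-2)/4}+F\sum_{k=5}^{2n}(Ck)^{Ck}\varepsilon^{(k-4)/4}\le C_0\sigma^2+C\varepsilon^{1/4}F,$$
where $C_0$ does not depend on $\varepsilon$.

A quadruple edge that arises as a proper quotient contains a factor $\theta_n$. These terms, and the quadruple edges with $p\ge1$, contribute $O(\varepsilon F)$. By (9), the remaining quadruple edges contribute at most $-F/12+C\tau F$. Hence
$$P\le\sum_j\big[\psi_n(q_j)+C_0\theta_n(q_j)^2\big]-F/13.\tag{18}$$

*Diagonal terms.* For $q\in[0,\varepsilon]$, put $q'=q+2C_0\theta_n(q)$. Since $\theta_n(q)\ge-C\varepsilon q$, (17) shows that $q'\in[0,2\varepsilon]$ for small $\varepsilon$. Taylor's theorem then gives
$$\psi_n(q)+C_0\theta_n(q)^2\le\psi_n(q').\tag{19}$$
By (4) and the chain rule, $|\psi^{(k)}|\le(Ck)^{Ck}$ on $[0,1/2]$. Thus (15) gives $\psi_n(q')\le\psi_*+4^{-n}$. Together with (16) and (18), this proves (14). ∎

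### 3.5. Arbitrary matrices

The condition on the diagonal can be removed, because a maximizer of $\Psi$ satisfies it automatically.

**Proposition 2.** *There is $a_2>0$ such that, for $0<\tau\le a_2$, every $K$ and every $0\le Q<1$,*
$$\Psi(Q)\le K\psi_*+K\exp(-\tau^{-a_2}).$$
*The last term can be omitted if $K\le\exp(\tau^{-a_2})$.*

*Proof.* By (5), $\Psi\to-\infty$ as $\|Q\|\to1$. We may therefore take $Q$ to be a maximizer.

Suppose $q_j>0$. Consider the unit vector $u=Q^{1/2}e_j/\sqrt{q_j}$ and the coordinate $z=u^\dagger y$. Replacing $z$ by $\sqrt t\,z+\sqrt{1-t}\,\eta'$, with independent standard Gaussian $\eta'$, gives up to a unitary rotation the output associated with
$$Q-(1-t)Q^{1/2}uu^\dagger Q^{1/2}.$$
Let $\ell$ be the relative density of $y$. Maximality at $t=1$ and de Bruijn's identity give
$$\mathbb E|\partial_{\bar z}\ln\ell|^2\le\tau\,u^\dagger Qu\le\tau .$$

The variable $z$ is $\sum_k\alpha_kx_k$ plus Gaussian noise of variance $1-\|\alpha\|^2$, where $\alpha_k=Q_{jk}/\sqrt{q_j}$ and $\|\alpha\|\le1$. Its sixth moment is bounded by a constant. Integration by parts and a computation of the fourth moment give
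$$\mathbb E\big[\bar z(|z|^2-2)\,\partial_{\bar z}\ln\ell\big]=\mathbb E\big[|z|^4-4|z|^2+2\big]=2\tau^2\|\alpha\|^4-\gamma^2\sum_k|\alpha_k|^4 .$$
Since $|\alpha_j|^4=q_j^2$, the Cauchy–Schwarz inequality yields $q_j^2\le C\sqrt\tau$. Proposition 1 applies with $\varepsilon=C\tau^{1/4}$, which proves the first assertion.

For the second, put $\delta=\exp(-\varepsilon^{-a_1})$. It suffices to treat $K\le\delta^{-1/100}$. The maximizer has $\Psi\ge K\psi_*$, so (14) gives $F\le13K\delta$. In particular $\|B\|\le KF^{1/4}$ is small, and the segment from $\operatorname{diag}(q_j)$ to $Q$ stays between $0$ and $1/2$.

Expand the exact function $\Psi$ along this segment through fourth order in $B$. By (4) and the chain rule, the remainder is at most
$$CK^{10}\|B\|^5\le CK^{15}F^{5/4}\le CK^{16}\delta^{1/4}F\le F/100 .$$
Only allowed graphs appear in the expansion, because $\Psi$ is additive over direct sums and invariant under conjugation by diagonal matrices of $S$th roots of unity.

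The coefficients are now smooth functions of the $q_j$, and (10) again gives (11). The factor $\tilde w$ is bounded, as one sees by setting $q_j=1/2$ at the vertices of degree two. Indeed, $\theta(1/2)$ stays away from zero for small $\tau$, since $\chi(1)<1/2$ for a non-Gaussian input.

Apart from the quadruple edges, a graph with at most four edges has at most one vertex of degree four or more. Thus $\tilde w$ is a bounded vertex weight, and Lemma 2 applies. The coefficients of the quadruple edges are within $O(\varepsilon)$ of their values at $\tau=0$ and $Q=0$. Consequently,
$$\Psi\le\sum_j\big[\psi(q_j)+C\theta(q_j)^2\big]-F/13+F/100 .$$
The function $\psi$ satisfies (17), so the argument for (19) bounds each bracket by $\psi_*$. ∎

### 3.6. Proof of the theorem

Write $s=s_*$, $\gamma=\gamma(s)$ and $\chi=\chi(s)$. By (2) and Jensen's inequality, $I_G\ge I_1(s)\ge0$. Since $I(H)\le K\ln S$, it suffices to treat small $\kappa$. Equation (2) also gives
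$$s\chi=\frac{s}{\gamma+s}=\int\frac{\lambda}{\gamma+\lambda}\,d\rho\le\kappa.\tag{20}$$
Put $c_1=I_1(1)/2$. There are three cases.

*Case 1: $s\le1$.* By (20), $s\le\kappa/\chi(1)$, so $\tau=\gamma-1\le C\kappa$. Both assertions follow from (6) and Proposition 2. If $\tau=0$, they follow from $\Psi=-D\le0\le\psi_*$.

*Case 2: $s>1$ and $\kappa\ln\gamma\le c_1$.* Concavity of the logarithm gives
$$\ln(1+\lambda/\gamma)\ge\ln(1+\lambda)-\frac{\lambda}{1+\lambda}\ln\gamma .$$
By (20), $\ln(1+s/\gamma)\le2\kappa$. Therefore
$$I_G\ge\int\ln(1+\lambda)\,d\rho-c_1+I_1(1)-2\kappa\ge\int\ln(1+\lambda)\,d\rho .$$
The last integral is the rate for Gaussian inputs, which is at least $I(H)/K$.

*Case 3: $s>1$ and $\kappa\ln\gamma>c_1$.* Here $\chi<e^{-c_1/\kappa}$, which is excluded in (b) if $a\le c_1$. Rounding the scalar posterior mean to the nearest symbol has error probability at most $C\chi$. Fano's inequality then gives $\ln S-I_1(s)\le C\sqrt\chi$. Hence
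$$I(H)/K\le\ln S\le I_G+Ce^{-c_1/(2\kappa)},$$
which implies (a). ∎

## 4. Application

### 4.1. Correlated channels

The theorem holds for each sample of a random matrix. It therefore applies to the Kronecker model with arbitrary transmit and receive correlations. The sign found in [7] at fourth order in a weak correlation persists, up to $C\exp(-\beta^a)$, for every correlation strength and every noise level.

The theorem also shows that any ensemble attaining the formula has nearly optimal eigenvectors. For example, a large real Gaussian matrix with binary inputs attains it [4]. No matrix with the same singular values can improve on its limiting rate by more than $C\exp(-\beta^a)$.

### 4.2. Optimized signature sequences

**Corollary.** *Let $S\ge4$, $K\ge L$ and $\operatorname{tr}H^\dagger H\le K$. Then*
$$\frac{I(H)}K\le\min_{s\ge0}\left\{\frac1\beta\ln\Big(1+\frac{\beta}{\gamma(s)N_0}\Big)+I_1(s)-\ln\Big(1+\frac s{\gamma(s)}\Big)\right\}+Ce^{-\beta^a}.$$

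*Proof.* At most $L$ eigenvalues of $H^\dagger H/N_0$ are nonzero, and their sum is at most $K/N_0$. Apply Jensen's inequality to $J(s)$ for each $s$, and use (3) and part (a). ∎

The minimum is the replica expression for rotationally invariant signatures meeting the Welch bound. Kitagawa and Tanaka [8] found these to be optimal among rotationally invariant ensembles. The corollary bounds all deterministic signature sets by the same expression, including sets with unequal powers, up to the stated error.

### 4.3. Complex channels with two or three phases

Put $p=\min(S,4)$. The Hermite expansion gives
$$\ln(1+s)-I_1(s)=d_Ss^p+O(s^{p+1}),$$
where $d_2=1/2$, $d_3=d_4=1/6$, and $d_S=1/8$ for $S\ge5$. If $s_*\le1$ and $\kappa$ is small, this and (20) give $s_*=\kappa+O(\kappa^2)$ and $\tau=O(\kappa^{p-1})$.

The function $u\mapsto\int d\rho/(u+\lambda)-1/(u+s_*)$ vanishes at $u=\gamma$ and has derivative $O(\kappa)$ on $[1,\gamma]$. Its integral over this interval is $O(\kappa\tau^2)$. Hence
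$$I_G=\int\ln(1+\lambda)\,d\rho-d_S\kappa^p+O(\kappa^{p+1}).\tag{21}$$
For $S\ge4$, this is the fourth-order gap left by the Gaussian bound.

For $S=2$ or $3$, take $H=(1,e^{i\pi/S})$ and let $N_0\to\infty$, so that $s_*\to0$. The sum $b_1+e^{i\pi/S}b_2$ has the moments of a circular Gaussian variable through order three. Thus $I(H)/2=\int\ln(1+\lambda)\,d\rho-O(\kappa^4)$, and (21) gives
$$I(H)/2-I_G=\kappa^S/S!+O(\kappa^{S+1}).$$
The hypothesis $S\ge4$ therefore cannot be removed from the theorem.

## 5. Summary

For PSK with at least four phases, and for binary inputs on real channels, designing the eigenvectors can raise the mutual information above the matrix integration formula by at most $C\exp(-\beta^a)$ per symbol. Under the additional conditions of part (b), it cannot raise it at all.

We have not proved the inequality without an error term for $K\to\infty$ at fixed load, nor that the formula is attained for every spectrum. The constants have not been evaluated, so the theorem gives no numerical guarantee at moderate load. It concerns the mutual information and makes no assertion about the bit error rate.

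## Appendix. Proof of Lemma 2

We use the theorem of Nash-Williams and Tutte [14]: a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ classes is crossed by at least $2(p-1)$ edges. In this appendix, $V$ denotes a number of vertices.

**Elementary sums.** Call a matrix *admissible* if its operator norm is at most one, its rows and columns have norm at most $\sqrt\varepsilon$, and its entries have modulus at most $\varepsilon$. Put
$$\omega^2=\varepsilon^{-1/2}\sigma^2+\mathbf 1_{E\ge5}\,F/\varepsilon .$$
An edge is *bare* if it carries $B$ or $B^{\mathsf T}$. It is *dressed* if it carries $M\Sigma M'$, where $M,M'$ are admissible, $\|\Sigma\|\le1$ and $\|\Sigma\|_{\rm HS}\le\omega$. Both kinds of matrix are admissible.

Let $T$ be a spanning tree, and sum the product of the squared moduli of its edge entries with one label fixed. Removing leaves one at a time bounds this sum by $\varepsilon^{V-1}$. Now add an edge $f$ and sum over all labels. The result is at most
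$$\begin{cases}\varepsilon^{V-2}F&\text{if all edges are bare and $f$ is not a loop},\\ \varepsilon^{V}\omega^2&\text{if $f$ is dressed}.\end{cases}\tag{A1}$$

In the first case, removing leaves reduces the graph to a cycle of length $l\ge2$. The symmetric matrix $W=(|B_{jk}|^2)$ has norm at most $\varepsilon$, so $\operatorname{tr}W^l\le\varepsilon^{l-2}\operatorname{tr}W^2=\varepsilon^{l-2}F$.

In the second case, suppose first that $f$ is not a loop. Fix the labels at its ends, and bound one squared entry on the tree path between them by $\varepsilon^2$. The remaining forest gives $\varepsilon^{V-2}$, and the sum over the two fixed labels gives $\omega^2$. If $f$ is a loop, use $\sum_j|(M\Sigma M')_{jj}|^2\le\varepsilon\|\Sigma M'\|_{\rm HS}^2\le\varepsilon\omega^2$.

**Graphs with no cut of size two.** Every cut has size at least four, so $E\ge2V$ and there are two edge-disjoint spanning trees. Add a different unused edge to each tree, and bound the other $E-2V$ entries by $\varepsilon$. By the Cauchy–Schwarz inequality and (A1), the sum is at most
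$$\varepsilon^{E-V-2}F\le\varepsilon^{(E-4)/2}F.$$
Since quadruple edges are excluded, $E\ge5$, and (13) follows.

**Fragments.** A *fragment* is a multigraph with two external legs in which every nonempty vertex set has boundary of size two or at least four. Legs count towards boundaries and degrees. Its edges are bare or dressed, its loops are dressed, and its vertex weights obey the hypotheses of Lemma 2.

Let $m$ be half its total degree, so that it has $m-1$ edges. Summing over labellings, with the labels at the two legs fixed, defines a matrix $\Sigma$. This matrix is diagonal if the legs meet the same vertex. We claim that, whenever $m<E$,
$$\|\Sigma\|\le\varepsilon^{m/4},\qquad\|\Sigma\|_{\rm HS}\le\varepsilon^{m/4}\omega.\tag{A2}$$
We argue by induction on the number of vertices.

For a single vertex of degree two, $m=1$ and $\Sigma=\operatorname{diag}(w_v)$. Then (A2) follows from the hypotheses.

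Next suppose that a proper nonempty vertex set $U$ has boundary two. It cannot contain both legs, since its complement would then have no boundary.

- If $U$ contains one leg, then $\Sigma=\Sigma_UM\Sigma_{U^c}$ for two smaller fragments and an admissible $M$. The induction hypothesis gives (A2), since $m$ is additive.
- If $U$ contains neither leg, extract the factor $\varepsilon^{m(U)/4}$. Replace $U$ and its two boundary edges by one edge carrying $M(\varepsilon^{-m(U)/4}\Sigma_U)M'$. This edge is dressed, by the induction hypothesis. The remaining degrees are unchanged, and each boundary size in the new graph occurred in the old one. So the new graph is a smaller fragment, with parameter $m-m(U)$, and (A2) follows.

In the remaining case all degrees are at least four, so $m\ge2V$. A partition into $p\ge2$ classes is crossed by at least $(4p-2)/2=2p-1$ edges. Hence there are two edge-disjoint spanning trees $T_1,T_2$ avoiding any prescribed edge $f$. Choose $f$ to be dressed if possible.

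Applying the Cauchy–Schwarz inequality to the two trees bounds each absolute row and column sum of $\Sigma$ by
$$\varepsilon^{m-1-2(V-1)}\varepsilon^{V-1}=\varepsilon^{m-V}\le\varepsilon^{m/2}.$$
Schur's test gives the first part of (A2).

For the second part, apply the Cauchy–Schwarz inequality to $T_1$ and $T_2\cup\{f\}$ in each entry of $\Sigma$, and then sum the squares. This gives
$$\|\Sigma\|_{\rm HS}^2\le\varepsilon^{2(m-2V)}\varepsilon^{V-1}X,$$
where $X$ is the bound in (A1). If $f$ is dressed, the right side is at most $\varepsilon^{m-1}\omega^2\le\varepsilon^{m/2}\omega^2$, since $m\ge2$. Otherwise all edges are bare, so $V\ge2$, $m\ge4$ and $E\ge5$. The right side is then at most $\varepsilon^{m-3}F\le\varepsilon^{m/2}\omega^2$. This proves (A2).

**Graphs with a cut of size two.** The two sides of the cut are fragments with $m_1+m_2=E$. The sum in (13) equals $\operatorname{tr}(\Sigma_1M\Sigma_2M')$, where $M,M'$ are the matrices on the cut edges. By (A2), its modulus is at most $\|\Sigma_1\|_{\rm HS}\|\Sigma_2\|_{\rm HS}\le\varepsilon^{E/4}\omega^2$, which is (13). ∎
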